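# The Nested Matrix-Tensor Model at Every Rank: Exact Statistical Limits and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested matrix-tensor model hides a matrix in $m$ noisy views with unknown weights. We determine its statistical limits for a hidden matrix of arbitrary rank and spectrum, in the large-dimensional regime. The answer is an explicit variational formula in one variable. Finitely many leading singular values contribute as in a spiked matrix model. All the others act together like an infinite family of spiked tensors of orders $2,4,6,\dots$ For a flat spectrum of growing rank, the phase transition changes its nature at the ranks $\sqrt m$ and $\sqrt{2m}$. For multi-view clustering, we obtain the optimal alignments and, under the tensor PCA conjecture, a computational threshold with an exact constant. At this threshold, a vanishing noise shared by the views takes the accuracy of efficient clustering from $1/2$ to $1$.

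## 1 Introduction

The spiked tensor model of Richard & Montanari (2014) is the standard testing ground for tensor methods. Its statistical limits are known for signals of bounded rank, but data tensors rarely have bounded rank along every mode. Motivated by multi-view clustering, Seddik, Achab, Goulart & Debbah (2023) introduced the *nested matrix-tensor model*

$$\mathsf X=M\otimes z+\mathsf W\in\mathbb R^{p\times n\times m}.\tag{1}$$

The matrix $M$ holds $n$ data points, the unit vector $z$ holds the weights of $m$ views, and $\mathsf W$ is standard Gaussian noise. In their work, $M$ is a rank-one signal plus a Gaussian matrix. Under convergence assumptions, they computed the alignments of the best rank-one approximation of $\mathsf X$ and observed both matrix-like and tensor-like transitions. They left open the case of higher rank, where $M\otimes z$ is a block term (De Lathauwer, 2008).

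We address the question behind these observations: for which $M$ can the signal be recovered, how accurately, and at what computational cost? The difficulty is one of scale. At the transition, $\|M\|_F^2$ can be of order $m^{3/2}$, while recovery is decided by an amount of information of order $m$.

**Key contributions:**

1. We compute, with error $o(m)$, the divergence from pure noise of a deformed Gaussian matrix of arbitrary rank (Theorem 1).
2. We obtain the divergence, the optimal alignment and the optimal estimation errors in (1) for arbitrary spectra (Theorem 2). For flat spectra of growing rank, the transition is all-or-nothing below rank $\sqrt m$ and continuous above rank $\sqrt{2m}$. In between, it has a continuous onset followed by a jump (Corollary 1).
3. For multi-view clustering, we find the optimal alignments (Proposition 3) and a sharp threshold for polynomial-time algorithms (Theorem 3). The hardness half is a reduction from the tensor PCA conjecture, although that conjecture only specifies an exponent. All other results are unconditional.

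**Related work on spiked models:** Lebeau, Seddik & Goulart (2024) analysed the unfoldings of the original nested model, and the spectral estimator that knows $z$. Optimal errors for tensors of bounded rank are due to Lesieur et al. (2017), Barbier, Macris & Miolane (2017) and Chen, Mourrat & Xia (2022). The second of these works passes from a matrix to a tensor by adding one mode. Our Lemma 2 does this for signals whose energy far exceeds the information they carry. It uses the convexity argument of Chen, Mourrat & Xia and the adaptive paths of Barbier & Macris (2019).

Montanari & Wu (2022) treat long matrices with i.i.d. factors, which corresponds to the first term of the series in (4) below. For a fixed number of subcritical spikes, the analogue of that series appears in Onatski, Moreira & Hallin (2014). Results for matrices of growing rank $L$ (Husson & Ko, 2022; Pourkamali, Barbier & Macris, 2024) work at the scale $Lm$, where the series is invisible.

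## 2 Notation and Background

Throughout, $m\to\infty$, $p/m\to c_1$ and $n/m\to c_2$, with $c_1,c_2\in(0,\infty)$. Limits of random quantities are in probability. The letter $G$ denotes an independent standard Gaussian array of the appropriate size.

### 2.1 Tensor Notations and Contractions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The singular values of a $p\times n$ matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and its *strengths* are $s_i=\sigma_i^2/\sqrt{pn}$.

The contraction $\mathsf X(w)$ is the matrix $\sum_kw_k\mathsf X_{::k}$. The *unfolding* of $\mathsf X$ is the $m\times pn$ matrix whose rows are the views. For a hidden unit vector $u$, the optimal squared alignment is

$$\mathrm{OPT}(u)=\sup_{\hat u}\mathbb E\langle\hat u(\mathsf X),u\rangle^2=\mathbb E\big\|\mathbb E[uu^\top\mid\mathsf X]\big\|,$$

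where the supremum is over all unit-norm estimators.

### 2.2 Random Matrix Theory

We use three known results.

**(R1)** (Baik, Ben Arous & Péché, 2005; Benaych-Georges & Nadakuditi, 2012.) Let $S$ have bounded rank and strengths $s_i\to a_i$. For fixed $i$, $\sigma_i(S+G)/\sqrt m$ converges to a nondecreasing function of $a_i$ alone. This limit exceeds the edge $\sqrt{c_1}+\sqrt{c_2}$ exactly when $a_i>1$. For rank one and strength $a>1$, the squared alignments of the top left and right singular vectors converge to

$$\zeta_1(a)=\frac{1-a^{-2}}{1+\sqrt{c_1/c_2}\,/a},\qquad \zeta_2(a)=\frac{1-a^{-2}}{1+\sqrt{c_2/c_1}\,/a}.\tag{2}$$

We set $\zeta_1=\zeta_2=0$ on $[0,1]$ and $\zeta_2(\infty)=1$.

**(R2)** (Ben Arous, Huang & Huang, 2021; Feldman, 2023.) Let $Y=zA^\top+G\in\mathbb R^{m\times N}$, with $|z|=1$, $N\asymp m^2$ and $|A|^2/\sqrt{mN}\to\theta$. The spectral measure of $(YY^\top-NI)/\sqrt{mN}$ converges to the semicircle law on $[-2,2]$. If $\theta\le1$, there are no outliers. If $\theta>1$, there is one, at $\theta+1/\theta$, and its eigenvector satisfies $\langle\hat z,z\rangle^2\to1-\theta^{-2}$. The case $\theta=\infty$ follows by elementary perturbation.

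**(R3)** (Guionnet & Husson, 2022.) Let $A$ be a bounded sequence of symmetric $p\times p$ matrices with limiting spectral measure $\mu$, whose $k$ largest eigenvalues converge to $\ell_1\ge\dots\ge\ell_k$. For a uniform orthonormal frame $(u_i)_{i\le k}$ and $t_1\ge\dots\ge t_k\ge0$, the limit of $p^{-1}\log\mathbb E\exp(\frac p2\sum_it_iu_i^\top Au_i)$ is $\sum_i\mathcal J(\mu,t_i,\ell_i)$, where $\mathcal J$ is the limit for $k=1$.

### 2.3 Gaussian Channels

Let $A$ be a random vector that is bounded, or bounded plus Gaussian. Let $D(A)$ be the Kullback–Leibler divergence of the law of $A+G$ from that of $G$. With $L_A(y)=\mathbb Ee^{\langle A,y\rangle-|A|^2/2}$,

$$D(A)=\mathbb E\log L_A(A+G)=\tfrac12\mathbb E|A|^2-I(A;A+G).$$

We write $D(A_1,A_2,\dots)$ for the divergence of a concatenation. The symbols $\hat A$, $A'$ and $A^\circ$ denote the posterior mean, a posterior sample and an independent copy. The *overlap* is $R_A=\langle A,A'\rangle$.

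**(G1)** The function $F(h)=D(\sqrt{h_1}A_1,\dots,\sqrt{h_k}A_k)$ is convex. It satisfies $\partial_iF=\frac12\mathbb E|\hat A_i|^2=\frac12\mathbb ER_{A_i}$ and $\partial_i\partial_jF=\frac12\mathbb E|C_{ij}|^2$, where $C_{ij}$ is the posterior cross-covariance (Guo, Shamai & Verdú, 2005; Chen, Mourrat & Xia, 2022).

**(G2)** The moment $\mathbb ER_A^k=\mathbb E|\mathbb E[A^{\otimes k}\mid\text{data}]|^2$ does not decrease when data are added.

**(G3)** For bounded $A$, we have $D(A)\le\frac12\log\mathbb Ee^{\langle A,A^\circ\rangle}$. Indeed, $\log L_A$ is convex, so $t\mapsto t^{-1}\log\mathbb EL_A(G)^t$ is convex by Theorem 1 of W.-K. Chen (2023). This function vanishes at $1$ with slope $D(A)$, and its value at $2$ is the stated bound.

**(G4)** For any coupling of $A$ and $\tilde A$, and $0<\varepsilon<1$,

$$D(\tilde A)\le D\big(A/\sqrt{1-\varepsilon}\big)+\mathbb E|\tilde A-A|^2/(2\varepsilon).$$

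To see this, write $\tilde A+G$ as the sum of $A+\sqrt{1-\varepsilon}\,G_1$ and $\tilde A-A+\sqrt\varepsilon\,G_2$, and use data processing and the chain rule. Hence a perturbation with $\mathbb E|\tilde A-A|^2=o(m)$ preserves any continuous limit of $q\mapsto D(\sqrt qA)/m$ on an interval $[0,T)$.

## 3 Main Results

### 3.1 The Nested Model of Arbitrary Rank

**Assumption 1.** In (1), $M=U\Sigma V^\top$ with $\Sigma$ deterministic and diagonal. The matrices $U,V$ are Haar orthogonal, $z$ is uniform on the sphere, and $U,V,z,\mathsf W$ are independent.

By invariance, the optimal errors under this prior are also the minimax errors over all $z$ and all $M$ with the given singular values.

**Assumption 2.** For all fixed $i,k\ge1$, the strengths of $M$ satisfy

$$s_i\to a_i<\infty,\qquad\frac1{\sqrt m}\sum_js_j^k\to\theta_k<\infty,\tag{3}$$

and $a_\infty:=\lim_ia_i<1$.

This places no restriction on the rank. It implies $\theta_k\le\theta_1a_\infty^{k-1}$. The next result covers the stronger signals.

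**Proposition 1 (Strong signals).** *Under Assumption 1, $\mathrm{OPT}(z)\to1$ in each of the following cases: $s_1\to\infty$; $m^{-1/2}\sum_js_j\to\infty$; or the limits $a_i$ exist, are finite, and $a_\infty>1$.*

Every sequence of spectra has a subsequence that falls under Assumption 2, under Proposition 1, or on the boundary $a_\infty=1$.

### 3.2 Associated Random Matrix

Contracting $\mathsf X$ with an independent unit vector of squared alignment $q$ gives $\sqrt qM+G$. We first determine how far this matrix is from pure noise. Define

$$J(q)=-q-\log(1-q),\qquad g(a)=\frac{\sqrt{c_1c_2}}2\int_0^a\zeta_1(b)\zeta_2(b)\,db.$$

**Theorem 1 (Matrix divergence).** *Under Assumptions 1 and 2, for every $q\ge0$ with $qa_\infty<1$,*

$$\frac1mD(\sqrt qM)\to\psi(q):=\sum_{i\ge1}g(qa_i)+\sum_{k\ge1}\frac{\theta_k^2}{4k}\,q^{2k}.\tag{4}$$

The first sum has finitely many nonzero terms, one for each outlier. The second comes from the components that produce no outlier.

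### 3.3 Optimal Summary Statistics

**Theorem 2 (Statistical limits).** *Under Assumptions 1 and 2, let $\Phi(q)=\psi(q)-\frac12J(q)$ on $[0,1)$.*

*(i) We have $m^{-1}D(M\otimes z)\to\max\Phi$.*

*Suppose further that $\Phi$ has a unique maximizer $q_*$.*

*(ii) We have $\mathrm{OPT}(z)\to q_*$ and*

$$\frac1m\mathbb E\big|\mathbb E[M\otimes z\mid\mathsf X]\big|^2\to\frac{q_*^2}{1-q_*}.$$

*(iii) Fix $k$ with $a_{k+1}<1$, and let $S$ be the sum of the first $k$ singular components of $M$. Then*

$$\frac1{\sqrt{pn}}\,\mathbb E\big|S\otimes z-\mathbb E[S\otimes z\mid\mathsf X]\big|^2\to\sum_{i\le k}a_i\big(1-q_*\,\zeta_1(q_*a_i)\,\zeta_2(q_*a_i)\big).$$

**Remark 1 (On uniqueness).** Replace $M$ by $\sqrt tM$. The limit in (i) is convex in $t$, and each maximizer $q$ gives it the subgradient $q^2/(2t(1-q))$. The maximizer is therefore unique for all but countably many $t$.

**Remark 2 (Tensors of all even orders).** The term $\theta_k^2q^{2k}/(4k)$ is what an independent spiked tensor with spike $z^{\otimes2k}$ would contribute to the potential. The order-three tensor (1) thus behaves like an infinite version of the mixed matrix-tensor model of Sarao Mannelli et al. (2020). Weak components reveal $z$, and through $q_*$ they improve the recovery of the strong ones.

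### 3.4 Phase Transitions

**Corollary 1 (Flat spectrum).** *Let $M$ have rank $L\to\infty$, with $L/\sqrt m\to\kappa\in[0,\infty)$, and let all its nonzero strengths equal $a\ne1$. Then*

$$\mathrm{OPT}(z)\to\begin{cases}0,&a<1\text{ and }\kappa a\le1,\\[2pt]\frac12\big(\kappa^2-\sqrt{\kappa^4-4\kappa^2+4a^{-2}}\big),&a<1\text{ and }\kappa a>1,\\[2pt]1,&a>1.\end{cases}$$

As $a$ increases, three behaviors occur.

| Rank | Optimal squared alignment |
|---|---|
| $\kappa\le1$ | jumps from $0$ to $1$ at $a=1$ |
| $1<\kappa<\sqrt2$ | leaves $0$ continuously at $a=1/\kappa$, then jumps from $\kappa^2-1$ to $1$ at $a=1$ |
| $\kappa\ge\sqrt2$ | rises continuously from $0$ to $1$ on $[1/\kappa,1]$ |

By (R2), the unfolding succeeds when $\theta_1=\kappa a>1$. It therefore reaches the statistical threshold exactly when $\kappa\ge1$, though its squared alignment $1-(\kappa a)^{-2}$ is strictly suboptimal. The next result gives evidence that the gap for $\kappa<1$ is intrinsic.

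**Proposition 2 (Low-degree bound).** *Under Assumption 1, suppose $\limsup m^{-1/2}\sum_js_j<1$ and $d=o(m/(1+s_1^2))$. Then $\mathbb Ef(\mathsf X)\le C(\mathbb Ef(\mathsf W)^2)^{1/2}$ for all polynomials $f$ of degree at most $d$, with $C$ independent of $m$.*

## 4 Application to Multi-view Clustering

We now take

$$M=\sqrt a\,(pn)^{1/4}xy^\top+\tau Z,\qquad\tau^2\sqrt{pn/m}\to\theta.\tag{5}$$

The vectors $x,z$ are uniform on their spheres, the label vector $y$ is uniform on $\{\pm n^{-1/2}\}^n$, and $Z$ is standard Gaussian, all independent. As in Lebeau et al. (2024), the view weights are unknown and may have either sign. In the notation of Seddik et al. (2023),

$$a=\beta_T^2\beta_M^2\,\frac{p+n+m}{\sqrt{pn}},\qquad\tau^2=\beta_T^2\,\frac{p+n+m}{p+n}.$$

For $q\in[0,1]$, let $J_\pm(q)=\sup_{\gamma\ge0}\{\gamma(1+q)-2\mathbb E\log\cosh(\gamma+\sqrt\gamma G)\}$.

**Proposition 3 (Optimal alignments).** *Let $a>0$ be fixed and $\theta<\infty$. Suppose that*

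$$a\sqrt{c_1c_2}\,q_1q_2q_3+\tfrac12\theta^2q_3^2-c_1J(q_1)-c_2J_\pm(q_2)-J(q_3)$$

*has a unique maximizer on $[0,1)\times[0,1]\times[0,1)$. Then $(\mathrm{OPT}(x),\mathrm{OPT}(y),\mathrm{OPT}(z))$ converges to that maximizer.*

For efficient algorithms, we use the usual model with real arithmetic and Gaussian sampling.

**Conjecture 1 (Tensor PCA).** If $\tau=0$ and $a\le m^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then every randomized polynomial-time test between $\mathsf X$ and $\mathsf W$ has advantage $o(1)$.

This is the threshold proposed by Richard & Montanari (2014). See Kunisky, Wein & Bandeira (2019) and Brennan & Bresler (2020) for evidence.

The *two-step estimator* computes the top left singular vector $\hat z$ of the unfolding, and then the top right singular vector $\hat y$ of $\mathsf X(\hat z)$.

**Theorem 3 (Computational threshold).** *In model (5), let $\tau$ converge to a finite limit, let $\theta\in[0,\infty]$, and let $a=a_m\le m^{1/2-\varepsilon}$.*

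*(i) Suppose $\theta>1$ and $(1-\theta^{-2})a/(1+\tau^2)\to\bar a\in(1,\infty]$. Then the two-step estimator satisfies $\langle\hat y,y\rangle^2\to\zeta:=\zeta_2(\bar a)$. Up to a global sign, the accuracy of $\mathrm{sign}(\hat y)$ converges to $\varphi(\sqrt{\zeta/(1-\zeta)})$, where $\varphi$ is the normal distribution function.*

*(ii) Suppose $\theta<1$. Under Conjecture 1, every polynomial-time unit-norm estimator satisfies $\langle\hat y,y\rangle\to0$.*

Thus, throughout the range $1\ll a\le m^{1/2-\varepsilon}$, the best efficient accuracy jumps from $1/2$ to $1$ at $\theta=1$. The cause is the noise $\tau Z$, which carries no label information and has entry variance of order $m^{-1/2}$.

This threshold corresponds to $\beta_T\asymp m^{-1/4}$, whereas the second-mode unfolding needs $\beta_T\asymp m^{1/4}$ at fixed $\beta_M$ (Lebeau et al., 2024). For fixed $\beta_T,\beta_M>0$ we have $\theta=\infty$, and the two-step estimator matches the spectral estimator that knows $z$. Lebeau et al. analysed the two steps separately, and part (i) handles their dependence.

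## 5 Conclusion & Perspectives

The statistical limits of the nested model depend on the hidden matrix only through its leading singular values and the power sums (3). The rank governs the passage from discontinuous to continuous transitions, with critical values $\sqrt m$ and $\sqrt{2m}$ for flat spectra. For clustering, the energy of the shared noise determines whether the computational gap of tensor PCA survives.

We have not treated the boundary $a_\infty=1$, nor the best efficient accuracy for bounded $a$ and $1<\theta<\infty$. It is also open whether $q_*$ can be attained efficiently when there are no outliers.

# A Technical Proofs

## A.1 Concentration of Overlaps

Consider a fixed Gaussian channel together with an additional observation $\sqrt hA+G$, for $h\in[0,h_0]$. Let $\Lambda_h$ be the log-likelihood ratio of all the data, and put $R=R_A$.

**Lemma 1.** *Suppose that, uniformly in $h$, every moment of $R/m$ is bounded and $\mathrm{Var}\,\Lambda_h=O(m)$.*

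*(a) For $h_1<h_0$, we have $\int_0^{h_1}\mathbb E|R-\mathbb ER|\,dh=O(m^{5/6})$.*

*(b) Suppose $\mathbb E\Lambda_h/m\to f(h)$ and $f'(0^+)=\rho/2$. Then $|R|/m\le\rho+o_P(1)$ at $h=0$. If $A=\sqrt m\,u$ with $|u|=1$, and $|R|/m\to\rho$ at $h=0$, then the optimal squared alignment with $u$ at $h=0$ tends to $\rho$.*

*Proof.* (a) Let $C_h$ be the posterior covariance of $A$. Given the data, $R$ has mean $|\hat A|^2$ and variance at most $|C_h|^2+2|C_h||\hat A|^2$. By (G1), $\int\mathbb E|C_h|^2dh=O(m)$. Also $\mathbb E|\hat A|^4\le\mathbb ER^2=O(m^2)$. Therefore $\int\mathbb E\big|R-|\hat A|^2\big|dh=O(m^{3/4})$.

Realize the additional observation as $hA$ plus a Brownian motion at time $h$. Then $\hat A_h$ is a martingale. With $\beta$ the innovation Brownian motion, Itô's formula gives

$$\Lambda_{h+\delta}-\Lambda_h=\int_h^{h+\delta}\langle\hat A_s,d\beta_s\rangle+\frac12\int_h^{h+\delta}|\hat A_s|^2ds.$$

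Put $\Delta(h)=\mathbb E|\hat A_{h+\delta}|^2-\mathbb E|\hat A_h|^2$. This bounds $\mathbb E|\hat A_s-\hat A_h|^2$ for $s\in[h,h+\delta]$, and $\int_0^{h_1}\Delta=O(m\delta)$. The identity above and the variance bound yield

$$\mathbb E\big||\hat A_h|^2-\mathbb E|\hat A_h|^2\big|\le C\sqrt m/\delta+C\sqrt{m\Delta(h)}.$$

Integrate and take $\delta=m^{-1/3}$.

(b) By (a), convexity and a diagonal argument, there are $h_m\to0$ at which $\mathbb E|R-\mathbb ER|=o(m)$ and $0\le\mathbb ER/m\le\rho+o(1)$. By (G2) and the moment bounds, $\limsup\mathbb E(R/m)^{2k}\le\rho^{2k}$ at $h=0$, for every $k$. This gives the first claim.

Let $\Gamma_h$ be the posterior mean of $uu^\top$. If $|R|/m\to\rho$ at $h=0$, then (G2) forces $R/m\to\rho$ at $h_m$. Hence

$$\mathbb E|\Gamma_{h_m}-\Gamma_0|^2=\mathbb E|\Gamma_{h_m}|^2-\mathbb E|\Gamma_0|^2\to0.$$

Now $\mathbb E\|\Gamma_{h_m}\|\ge\mathbb E|\hat u_{h_m}|^2\to\rho$, while $\mathbb E\|\Gamma_0\|\le(\mathbb E|\Gamma_0|^2)^{1/2}\to\rho$. ∎

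## A.2 Adding an Unknown Mode

In this subsection, $M$ is a random vector of any dimension. The vector $\xi$, with $|\xi|^2=O(m)$, represents side information. The uniform unit vector $z\in\mathbb R^m$ is independent of both. We assume the following for some $T>1$.

- **(H1)** $\log\mathbb Ee^{T|\langle M,M^\circ\rangle|}=O(m)$.
- **(H2)** $M=M_0+N$, where $(M_0,\xi)$ is uniform on an orbit of a compact group acting orthogonally on each component. The vector $N$ is an independent centered Gaussian, invariant under the group, with covariance of bounded operator norm. It may be zero.
- **(H3)** $\psi_m(q):=m^{-1}D(\sqrt qM,\xi)$ converges to a finite limit $\psi(q)$ on $[0,T)$.

**Lemma 2.** *For $t,h,r\ge0$ with $t+h<T$,*

$$f_m(t,h,r):=\frac1mD\big(\sqrt tM\otimes z,\sqrt hM,\sqrt{mr}\,z,\xi\big)\to\max_{0\le q<1}\Big\{\psi(h+tq)+\frac{rq-J(q)}2\Big\}.\tag{6}$$

*The moments of $R_M/m$ are bounded, and the log-likelihood ratio has variance $O(m)$, locally uniformly in $(t,h,r)$.*

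*Proof.* **Moments.** Let $A$ be the whole signal in (6), and $L$ the likelihood ratio. Under the planted law, $\mathbb P(L<e^{-u})\le e^{-u}$. On the complementary event, Bayes' formula and a Gaussian integration give

$$\mathbb P(|R_M|>v,\ L\ge e^{-u})\le e^u\,\mathbb E\big[e^{\langle A,A^\circ\rangle}\mathbf 1_{|\langle M,M^\circ\rangle|>v}\big]\le e^{u-(T-t-h)v+O(m)}.$$

The last step uses (H1) and $\langle A,A^\circ\rangle\le(t+h)|\langle M,M^\circ\rangle|+O(m)$. Taking $u=(T-t-h)v/2$ bounds all moments of $R_M/m$. In particular, $\mathbb E|\hat A|^2=O(m)$.

**Variance.** By symmetry, $\mathbb E[\log L\mid M_0,\xi,z]$ is constant. The gradient of $\log L$ in the remaining standard Gaussian variables has norm $O(|\hat A|)$. The Gaussian Poincaré inequality gives $\mathrm{Var}\log L=O(m)$.

**An approximate equation.** By (G1),

$$\mathcal E:=\partial_tf_m-2\,\partial_hf_m\,\partial_rf_m=\frac1{2m}\mathrm{Cov}(R_z,R_M).$$

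Since $|R_z|\le1$, Lemma 1(a) gives $\int|\mathcal E|\,dh\to0$, locally uniformly in $t,r$.

Revealing $z$ shows that $\partial_tf_m$ and $\partial_hf_m$ are at most $\psi_m'(t+h)$. By convexity and (H3), this is locally bounded, and it does not depend on $r$. Also $0\le\partial_rf_m\le1/2$.

At $t=0$ we have $f_m=\psi_m(h)+\chi_m(r)$. Comparing $\sqrt m\,z$ with a Gaussian vector through (G4) gives $\chi_m(r)\to\chi(r)=\frac12(r-\log(1+r))$. Both $\psi_m$ and $\chi_m$ converge locally uniformly. Finally,

$$\inf_{\rho\ge0}\{\chi(\rho)-q\rho/2\}=-J(q)/2,\qquad 0\le q\le1,\tag{7}$$

with $J(1)=\infty$.

**Upper bound.** Choose $h_m\to h$ with $\mathcal E(t,h_m,r)\to0$, and put $q_m=2\partial_rf_m(t,h_m,r)$. Evaluate the tangent plane of the convex function $f_m$ at the point $(0,h_m+tq_m,\rho)$. The terms in $\partial_hf_m$ cancel, leaving

$$f_m(t,h_m,r)\le\psi_m(h_m+tq_m)+\chi_m(\rho)-\frac{q_m}2(\rho-r)+o(1).$$

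Pass to a subsequence along which $q_m$ converges, then minimize over $\rho$ using (7). The limit of $q_m$ cannot be $1$, because $f_m\ge0$.

**Lower bound.** Fix $q\in[0,1)$ and a small $\varepsilon>0$. For $(h_0,r_0)\in[h,h+\varepsilon]\times[r,r+\varepsilon]$, define

$$P_s=(t-s,\ h_0+qs,\ \rho_s),\qquad\dot\rho_s=2\partial_hf_m(P_s),\qquad\rho_0=r_0.$$

These paths stay in a fixed compact subset of the domain. Along them, $\frac d{ds}f_m(P_s)=q\dot\rho_s/2-\mathcal E(P_s)$. Integrating and using (7),

$$f_m(t,h_0,r_0)\ge\psi(h_0+tq)+\frac{qr_0-J(q)}2-\int_0^t|\mathcal E(P_s)|\,ds-o(1).$$

For each $s$, the map $(h_0,r_0)\mapsto(h_0+qs,\rho_s)$ is injective. Its Jacobian is $\exp(2\int_0^s\partial_r\partial_hf_m)$, which is at least $1$ by (G1). So the error term, averaged over $(h_0,r_0)$, tends to zero. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

Apply Lemma 2 with $x$ in the role of $z$, and with $M$ and $\xi$ proportional to $y$. This recovers the rank-one formula of Miolane (2017), with side information:

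$$\frac1mD\big(\sqrt a(pn)^{1/4}xy^\top,\sqrt{m\eta_1}\,x,\sqrt{m\eta_2}\,y\big)\to\frac12\max_{q_1,q_2}\big\{a\sqrt{c_1c_2}\,q_1q_2+\eta_1q_1+\eta_2q_2-c_1J(q_1)-c_2J_y(q_2)\big\}.\tag{8}$$

Here $J_y=J$ for spherical $y$ and $J_y=J_\pm$ for binary $y$. We used $n^{-1}D(\sqrt{n\gamma}\,y)\to\frac12\max_q\{\gamma q-J_y(q)\}$.

For spherical $y$ and $\eta_1=\eta_2=0$, the stationarity equations show that the maximizer is $(\zeta_1(a),\zeta_2(a))$. By the envelope theorem, the limit is then $g(a)$.

## A.3 The Subcritical Part of the Spectrum

Fix $T>1$. We consider matrices $B$ of two types.

- **Type I:** $B=U\Sigma V^\top$, with $m^{-1/2}\sum_js_j^k\to\theta_k<\infty$ and $\limsup s_1<1/T$.
- **Type II:** $B=\tau Z$, with $\tau^2\sqrt{pn/m}\to\theta_1<\infty$. We then set $\theta_k=0$ for $k\ge2$.

Let $\psi_B(t)=\sum_k\theta_k^2t^{2k}/(4k)$.

**Lemma 3.** *For $0\le t\le T$, put $Y=\sqrt tB+G$.*

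*(a) $\log\mathbb Ee^{t\langle B,B^\circ\rangle}\le2m\psi_B(t)+o(m)$.*

*(b) $D(\sqrt tB)/m\to\psi_B(t)$.*

*(c) Let $t<T$. If $A$ is computed from $Y$ and independent randomness, and $\|A\|_*\le C\sqrt m$, then $\mathbb E|\langle A,B\rangle|=o(m)$.*

*(d) $Y$ can be coupled with a standard Gaussian matrix $\tilde G$ so that $\mathbb E\|Y-\tilde G\|=o(\sqrt m)$.*

*Proof.* For type II, $\mathbb Ee^{t\langle B,B^\circ\rangle}=(1-t^2\tau^4)^{-pn/2}$ and $D(\sqrt tB)=\frac{pn}2(t\tau^2-\log(1+t\tau^2))$. Parts (c) and (d) follow from $\mathbb E\|B\|=o(\sqrt m)$.

Consider type I. By transposition, assume $p\ge n$. Put $\ell_0=\lceil m^{3/4}\rceil$.

(a) Let $P_\lambda$ be the monic Jack polynomials with parameter $2$. Let

$$b_\lambda=\prod_{\text{boxes of }\lambda}\frac{2\,\mathrm{arm}+\mathrm{leg}+1}{2\,\mathrm{arm}+\mathrm{leg}+2}.$$

Integrate over $U$ and then $V$ using the zonal expansions of Muirhead (1982, Theorems 7.4.1 and 7.2.5). In the normalization of Macdonald (1995, VI.10), the result is

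$$\mathbb Ee^{t\langle B,B^\circ\rangle}=\sum_\lambda t^{2|\lambda|}\,b_\lambda P_\lambda(s)^2\prod_{(i,j)\in\lambda}\frac{pn}{(p-i+2j-1)(n-i+2j-1)}.\tag{9}$$

The sum is over partitions with at most $n$ rows, and the formula holds for any spectrum. Without the last product, the sum is given by the Cauchy identity

$$\sum_\lambda t^{2|\lambda|}b_\lambda P_\lambda(s)^2=\prod_{i,j}(1-t^2s_is_j)^{-1/2},\qquad ts_1<1.\tag{10}$$

A column of length $\ell\le\ell_0$ contributes at most $\rho^\ell$ to the product in (9), where $\rho=(1-\ell_0/n)^{-2}\to1$. Any column of length $\ell$ contributes at most $e^{2\ell}$, since $n(n-1)\cdots(n-\ell+1)\ge(n/e)^\ell$.

Let $\mu$ be obtained from $\lambda$ by deleting the first column, of length $\ell$. The other boxes keep their arms and legs, so $b_\lambda\le b_\mu$. Let $e_\ell$ be the elementary symmetric polynomial. The Pieri expansion of $e_\ell P_\mu$ has nonnegative coefficients and contains $P_\lambda$ with coefficient $1$. Jack polynomials are nonnegative at nonnegative arguments, so $P_\lambda(s)\le e_\ell(s)P_\mu(s)$. For $\ell>\ell_0$,

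$$e_\ell(s)\le\Big(\frac{e\sum_js_j}\ell\Big)^\ell\le(Cm^{-1/4})^\ell.$$

Delete the columns longer than $\ell_0$ one at a time, and apply (10) to what remains. This gives

$$\mathbb Ee^{t\langle B,B^\circ\rangle}\le\prod_{i,j}(1-\rho t^2s_is_j)^{-1/2}\ \sum_{c\ge0}\Big(\sum_{\ell>\ell_0}(C'm^{-1/2})^\ell\Big)^c.$$

The last factor is $1+o(1)$. The logarithm of the product is $\sum_k(\rho t^2)^k(\sum_js_j^k)^2/(2k)$, which equals $2m\psi_B(t)+o(m)$ by dominated convergence.

(b) The upper bound follows from (a) and (G3). For the lower bound, we construct an estimator of $B$. Put $\Pi_k(Y)=(YY^\top)^{k-1}Y$ and define the Wick polynomials

$$Q_k(Y)=(pn)^{-k/2}\,\mathbb E_{G_1}\Pi_k(Y+\mathrm iG_1),$$

where transposition does not conjugate. The entries of $G+\mathrm iG_1$ are independent and circularly symmetric. Hence $\mathbb E[Q_k(Y)\mid B]=(pn)^{-k/2}\Pi_k(\sqrt tB)$, and

$$\mathbb E\langle B,Q_k(Y)\rangle=t^{k-1/2}\sum_js_j^k.\tag{11}$$

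The $Q_k(G)$ lie in distinct Wiener chaoses, so they are orthogonal. By Wick's formula, $(pn)^k\mathbb E|Q_k(G)|^2$ counts pairs of bipartite walks of length $2k-1$ with the same endpoints, together with a matching of equal edges. A self-avoiding walk matches only itself, in one way. There are $O(m^{2k-1})$ other walks, and each contributes $O_k(1)$. Thus $\mathbb E|Q_k(G)|^2\to1$.

All moments of $\|Y\|/\sqrt m$ are bounded. Telescoping the matrix products therefore gives

$$\mathbb E|Q_k(Y)-Q_k(G)|^2=O(|B|^2/m^2)=o(1),\qquad\mathbb E\|Q_k(Y)\|^2=O(1/m).$$

So the $Q_k(Y)$ are asymptotically orthonormal. Set $\tilde B_K=\sqrt m\sum_{k\le K}\theta_kt^{k-1/2}Q_k(Y)$. By (11),

$$0\le\mathbb E|\hat B-\tilde B_K|^2=\mathbb E|\hat B|^2-m\sum_{k\le K}\theta_k^2t^{2k-1}+o(m),\tag{12}$$

uniformly in $t\le T$. Hence $\liminf\mathbb E|\hat B|^2/m\ge2\psi_B'(t)$. Integrating in $t$, using (G1) and Fatou's lemma, proves (b).

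(c) By (b) and convexity, $\mathbb E|\hat B|^2/m\to2\psi_B'$ locally uniformly on $(0,T)$. Since $\mathbb E\|\tilde B_K\|=O_K(1)$, letting $K\to\infty$ in (12) gives $\mathbb E\|\hat B\|=o(\sqrt m)$, with the same uniformity.

By (G1), there is $t_m$ in a fixed compact subinterval of $(t,T)$ at which the posterior covariance $\Gamma$ of $B$ satisfies $\mathbb E|\Gamma|^2=O(m)$. The matrix $A$ can be generated from this stronger observation. Conditioning on it,

$$\mathbb E|\langle A,B\rangle|\le C\sqrt m\,\big(\mathbb E\|\hat B\|+\mathbb E\|\Gamma\|^{1/2}\big)=o(m).$$

(d) Let $B_1$ be the sum of the first $\ell_0$ singular components of $\sqrt tB$. The remainder has squared operator norm at most $t|B|^2/\ell_0=o(m)$. The Sudakov–Fernique inequality gives

$$\mathbb E\|B_1+G\|\le\max_{\alpha,\beta\in[0,1]}\Big\{\|B_1\|\alpha\beta+\sqrt{p(1-\alpha^2)}+\sqrt{n(1-\beta^2)}\Big\}+O(\sqrt{\ell_0}).$$

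Since $\|B_1\|\le(pn)^{1/4}$ and $\sqrt{1-\alpha^2}\le1-\alpha^2/2$, the maximum is $\sqrt p+\sqrt n$. Projecting out the column space of $B_1$ shows that $\sigma_n(B_1+G)\ge\sqrt p-\sqrt n-o_P(\sqrt m)$.

These bounds, Gaussian concentration and rank-$\ell_0$ interlacing place every $\sigma_i(Y)/\sqrt m$ within $o_P(1)$ of its Marchenko–Pastur quantile, uniformly in $i$. The same holds for a Gaussian matrix. Both laws are invariant under left and right rotations, so we may couple them with the same singular vectors. Uniform integrability gives (d). ∎

## A.4 Proof of Theorem 1

We first show that the two parts of the spectrum contribute additively.

**Lemma 4.** *Let $B$ be as in Lemma 3 and independent of a bounded pair $(S,\xi)$, with $\|S\|_*\le C\sqrt m$. For fixed $e,f\in\mathbb R^2$ with $e\ne0$ and $|f|^2\le T$,*

$$D(S\otimes e+B\otimes f,\ \xi)=D(|e|S,\ \xi)+D(|f|B)+o(m).$$

*Proof.* Put $A=(S\otimes e,\xi)$ and $Y=A+(B\otimes f,0)+G$. Since $\mathbb EB=0$, conditioning on $A$ shows that the left side equals

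$$\tfrac12\mathbb E|A|^2+D(|f|B)-I(A;Y).$$

Data processing gives $I(A;Y)\le\frac12\mathbb E|A|^2-D(A)$. The variational lower bound on mutual information gives

$$I(A;Y)\ge\mathbb E\log\frac{e^{\langle A,Y\rangle-|A|^2/2}}{L_A(Y)}=\tfrac12\mathbb E|A|^2-\mathbb E\log L_A(Y).$$

The noise in the first component enters $L_A$ only through its contraction with $e/|e|$. This contraction is $cB+G$ with $c^2\le T$. Replace it by the matrix $\tilde G$ of Lemma 3(d). This changes $\log L_A$ by at most $C|e|\sqrt m\,\|cB+G-\tilde G\|$, whose mean is $o(m)$. Hence $\mathbb E\log L_A(Y)=D(A)+o(m)$, and $D(A)=D(|e|S,\xi)$. ∎

Choose $T>\max(1,q)$ and $k$ with $Ta_{k+1}<1$. Write $M=S+B$, where $S=\sum_{i\le k}\sigma_iu_iv_i^\top$.

**The leading part.** By (G4), we may replace the $v_i$ by independent $\mathcal N(0,I/n)$ vectors when computing $D(S)$. Integrating them out gives

$$L_S(Y)=\prod_{i\le k}\Big(1+\frac{\sigma_i^2}n\Big)^{-n/2}\ \mathbb E_U\exp\Big(\frac12\sum_{i\le k}\frac{\sigma_i^2}{n+\sigma_i^2}\,u_i^\top YY^\top u_i\Big).$$

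By (R1), (R3) and uniform integrability, $D(S)/m$ converges to a sum whose $i$-th term is a fixed function of $a_i$. The rank-one case (8) identifies this function as $g$. The same argument applies to every multiple of $S$. Thus

$$D(\sqrt tS)/m\to\psi_S(t):=\sum_{i\le k}g(ta_i).$$

**Removing orthogonality.** Let $B^\circ$ be a copy of $B$ independent of $(u_i,v_i)_{i\le k}$. Let $\tilde B$ be its compression to the orthogonal complements of these vectors. Then

$$\mathbb E|B^\circ-\tilde B|^2\le|B|^2(k/p+k/n)=O(\sqrt m).$$

Replace the singular values of $\tilde B$ by those of $B$. The resulting matrix has the conditional law of $B$ given $(u_i,v_i)_{i\le k}$. By Mirsky's inequality, it lies within Frobenius distance $|B^\circ-\tilde B|$ of $\tilde B$.

So (G4) allows us to treat $S$ and $B$ as independent. Lemmas 3 and 4 then give, for $|f|^2<T$,

$$\frac1mD(S\otimes e+B\otimes f)\to\psi_S(|e|^2)+\psi_B(|f|^2).\tag{13}$$

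Taking $e=f=(\sqrt q,0)$ proves the theorem, since $g(qa_i)=0$ for $i>k$. ∎

## A.5 Proof of Theorem 2

Fix $k$ with $a_{k+1}<1$, choose $T>1$ with $Ta_{k+1}<1$, and write $M=S+B$ as above.

**Part (i).** Since $\|S\|_*$ and $\|M\|$ are $O(\sqrt m)$, we have $\langle M,M^\circ\rangle=\langle B,B^\circ\rangle+O(m)$. The variable $\langle B,B^\circ\rangle$ is symmetric, so Lemma 3(a) gives (H1). Condition (H2) holds for the group $O(p)\times O(n)$, and (H3) is Theorem 1. Apply Lemma 2 with $\xi=0$ at $(t,h,r)=(1,0,0)$.

**Part (ii).** The function $\psi$ is $C^1$ and the maximizer is unique. By the envelope theorem, the limit (6) has derivatives $q_*\psi'(q_*)$, $\psi'(q_*)$ and $q_*/2$ in $t$, $h$ and $r$ at $(1,0,0)$. The derivative in $t$ is two-sided, so convexity gives

$$m^{-1}\mathbb E[R_zR_M]\to2q_*\psi'(q_*).\tag{14}$$

Lemma 1(b) gives

$$|R_z|\le q_*+o_P(1),\qquad|R_M|/m\le2\psi'(q_*)+o_P(1).$$

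If $q_*=0$, then $R_z\to0$. If $q_*>0$, stationarity gives $2\psi'(q_*)=q_*/(1-q_*)>0$. By uniform integrability, (14) then forces both bounds to be attained. In either case $|R_z|\to q_*$, and Lemma 1(b) gives $\mathrm{OPT}(z)\to q_*$. The second claim of (ii) is (14).

**Part (iii).** Apply Lemma 2 to the vector $(M,\sqrt\eta S)$ for small $\eta>0$. Its hypotheses hold as in part (i), with (H3) supplied by (13). The limiting divergence is

$$\max_q\{\psi_S((1+\eta)q)+\psi_B(q)-J(q)/2\}.$$

Its right derivative at $\eta=0$ is $q_*\psi_S'(q_*)$. Convexity in $\eta$ gives the first bound below. The same argument for $(M,\sqrt\eta B)$, with a slightly smaller $T$, gives the second:

$$\limsup m^{-1}\mathbb E[R_zR_S]\le2q_*\psi_S'(q_*),\qquad\limsup m^{-1}\mathbb E[R_zR_B]\le2q_*\psi_B'(q_*).\tag{15}$$

Condition on $z$ and $(u_i,v_i)_{i\le k}$. Then $B$ is of type I on the orthogonal complements. The tensor $\mathsf X$, and hence the posterior sample $S'$, can be generated from $B+G$ and independent noise. Lemma 3(c) gives $\mathbb E|\langle S',B\rangle|=o(m)$. By exchangeability, the same holds for $\langle S,B'\rangle$.

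Thus $R_M=R_S+R_B+o(m)$ in $L^1$. By (14), both bounds in (15) are limits. The error in (iii) equals $|S|^2-\mathbb E[R_zR_S]$, and substituting $g'=\frac12\sqrt{c_1c_2}\,\zeta_1\zeta_2$ gives the stated formula. ∎

## A.6 Proofs of Propositions 1–3 and Corollary 1

**Proof of Proposition 1.** A net argument gives $\sup_{|w|=1}\|\mathsf W(w)\|\le C\sqrt m$ with probability tending to one. If $s_1\to\infty$, the maximizer of $\|\mathsf X(w)\|$ is therefore consistent up to sign. If $m^{-1/2}\sum_js_j\to\infty$, use (R2).

In the third case, fix $k$ and let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values. The function $\phi(\alpha)=\mathbb E\|\alpha M+G\|_{(k)}$ is even and convex. Write $M=S+B$, with $S$ the first $k$ components. Since $S+B$ and $S-B$ have the same singular values, convexity gives $\phi(1)\ge\mathbb E\|S+G\|_{(k)}$. By (R1), there is $c>0$ independent of $k$ such that, for large $m$,

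$$\phi(1)-\phi(\alpha)\ge(1-|\alpha|)(\phi(1)-\phi(0))\ge c(1-|\alpha|)k\sqrt m.$$

The norm $\|\cdot\|_{(k)}$ is $\sqrt k$-Lipschitz for the Frobenius norm. The map $w\mapsto\|\mathsf X(w)\|_{(k)}$ is $Ck\sqrt m$-Lipschitz with probability tending to one. Gaussian concentration on a $1/k$-net then gives

$$\sup_{|w|=1}\big|\,\|\mathsf X(w)\|_{(k)}-\phi(\langle w,z\rangle)\big|\le C\sqrt{mk\log(3k)}.$$

The maximizer $\hat z$ satisfies $1-|\langle\hat z,z\rangle|\le C\sqrt{\log(3k)/k}$. Let $k\to\infty$. ∎

**Proof of Corollary 1.** For $a>1$, apply Proposition 1. For $a<1$, we have $\theta_k=\kappa a^k$ and $\psi(q)=-\frac{\kappa^2}4\log(1-a^2q^2)$. On $(0,1)$, $\Phi'(q)$ has the sign of

$$q^2-\kappa^2q+\kappa^2-a^{-2}.$$

This convex quadratic is negative at $1$, and it is positive at $0$ exactly when $\kappa a>1$. The unique maximizer is its smaller root in that case, and $0$ otherwise. ∎

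**Proof of Proposition 2.** By Kunisky, Wein & Bandeira (2019, Theorem 2.6), the square of the best constant is

$$\sum_{2k\le d}\frac{\mathbb E\langle M,M^\circ\rangle^{2k}}{(2k)!}\ \mathbb E\langle z,z^\circ\rangle^{2k}.$$

Since $k=o(m)$, the product in (9) is at most $e^{o(k)}$ for $|\lambda|=k$. For $k\ge1$, use (10) with $t^2=2k/m$, so that $ts_1\to0$. This bounds the first factor by $(m/2k)^ke^{k(\vartheta^2+o(1))}$, where $\vartheta=\limsup m^{-1/2}\sum_js_j<1$.

The second factor is at most $(2k-1)!!/m^k\le\sqrt2\,(2k/em)^k$. The terms therefore decay geometrically, uniformly in large $m$. ∎

**Proof of Proposition 3.** Take $S=\sqrt a(pn)^{1/4}xy^\top$, $B=\tau Z$ and $\xi=(\sqrt{m\eta_1}\,x,\sqrt{m\eta_2}\,y)$. Condition (H1) follows from Lemma 3(a) and Hölder's inequality, because the cross terms are Gaussian with variance $o(m)$. Condition (H2) holds for the product of $O(p)$ and the group of signed permutations. Lemma 4 and (8) give (H3). The limit (6) is thus one half of the maximum of

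$$(h+tq_3)a\sqrt{c_1c_2}\,q_1q_2+\tfrac12\theta^2(h+tq_3)^2+\eta_1q_1+\eta_2q_2+rq_3-c_1J(q_1)-c_2J_\pm(q_2)-J(q_3).$$

Let $(q_1^*,q_2^*,q_3^*)$ be the maximizer in the statement. By Lemma 1(b), its coordinates bound $|R_x|$, $|R_y|$ and $|R_z|$ up to $o_P(1)$.

Now repeat the proofs of Theorem 2(ii) and (iii), applying the envelope theorem to this joint maximum. They give $|R_z|\to q_3^*$ and $\mathbb E[R_xR_yR_z]\to q_1^*q_2^*q_3^*$. If this product is positive, all three bounds are attained. If it is zero, maximality forces $q_1^*=q_2^*=0$, and they are again attained. Conclude by Lemma 1(b). ∎

## A.7 Proof of Theorem 3

Put $N=pn$ and identify $p\times n$ matrices with vectors in $\mathbb R^N$. The unfolding is $X=z(S+\tau Z)^\top+W$, where $S=\sqrt aN^{1/4}xy^\top$.

**Part (i).** Condition on $S$ and $z$. Let $e=S/|S|$, and let $X_\perp$ be the restriction of $X$ to $e^\perp$. The Gram matrices of $X$ and $X_\perp$ differ in norm by $|Xe|^2=O_P(am)=o_P(m^{3/2})$. By (R2), the top eigengap of $X_\perp X_\perp^\top$ is at least of order $m^{3/2}$.

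Up to sign, $\hat z$ is therefore within $o_P(1)$ of the top eigenvector of $X_\perp X_\perp^\top$, which is independent of $We$. It follows that

$$\hat z^\top Xe=\pm\sqrt{1-\theta^{-2}}\,|S|+o_P(|S|),\qquad|X_\perp^\top\hat z|^2=N(1+\tau^2+o_P(1)).$$

Rotations of $e^\perp$ preserve the law of $X$ and leave $\hat z$ unchanged. So $X_\perp^\top\hat z$ has a uniform direction in $e^\perp$. We may thus write

$$\mathsf X(\hat z)=\pm\sqrt{1-\theta^{-2}}\,S+\sqrt{1+\tau^2}\,G+E,\qquad\|E\|=o_P(|S|).$$

The alignment follows from (R1) and singular vector perturbation, or from perturbation alone if $\bar a=\infty$.

The law of $\hat y$ is invariant under rotations fixing $y$. Its component orthogonal to $y$ therefore has a uniform direction. Representing this direction as a normalized Gaussian vector, the law of large numbers gives the accuracy.

**Part (ii).** Suppose an efficient estimator achieves $|\langle\hat y,y\rangle|\ge\eta$ with probability at least $\eta$, for a fixed $\eta>0$ and infinitely many $m$. We build a test that contradicts Conjecture 1.

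Let $a_0=m^{1/2-\varepsilon/2}$, where we may assume $\varepsilon<1/2$. The input is either pure noise or a tensor PCA instance of strength $2a_0$. Add and subtract fresh Gaussian noise, and divide by $\sqrt2$. This gives two copies $X_0,X_1$ with independent noises. In the planted case, both have mean $\sqrt{a_0/a}\,z_0S^\top$, with $z_0$ uniform.

*Splitting the target.* Fix $\delta>0$ with $\theta':=\theta/(1-\delta)<1$, and put $\tau'=\tau/\sqrt{1-\delta}$. Model (5) has the law of $\sqrt{1-\delta}\,Y+\sqrt\delta\,\tilde X$, where

$$Y=\tau'zZ^\top+G_1,\qquad\tilde X=\delta^{-1/2}zS^\top+G_2.$$

The reduction samples $Y$ from its marginal law. It must then produce $\tilde X$, with a hidden vector $z$ that follows the posterior $\pi$ given $Y$.

*The posterior.* Let $H=(YY^\top-NI)/\sqrt{mN}$. On the sphere, $\pi$ has density proportional to $\exp(m\vartheta\,z^\top Hz/2)$, where

$$\vartheta=\frac{\tau'^2}{1+\tau'^2}\sqrt{N/m}\to\theta'.$$

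Choose $\gamma$ so that $Q=\gamma I-\vartheta H$ is positive definite and $\operatorname{tr}Q^{-1}=m$. Since $\theta'<1$, the semicircle average of $s\mapsto(1+\theta'^2-\theta's)^{-1}$ equals $1$. By (R2), $\gamma\to1+\theta'^2$, and with probability tending to one the spectrum of $Q$ lies in

$$\mathcal I=[(1-\theta')^2/2,\ 5].$$

We work on this event, and otherwise the test answers "noise". With $u=z^\top Qz$, the density of $\pi$ is proportional to $e^{-mu/2}$.

*A linear image of the uniform law.* Let $\pi_0$ be the law of $z=Q^{-1/2}z_0/|Q^{-1/2}z_0|$. Its density is proportional to $u^{-m/2}$. This is the angular Gaussian envelope used by Kent, Ganeiber & Mardia (2018) for rejection sampling. We have

$$\frac{d\pi}{d\pi_0}=\frac{w(u)}{\mathbb E_{\pi_0}w(u)},\qquad w(u)=(ue^{1-u})^{m/2}\le1.$$

Under $\pi_0$, the variable $1/u=z_0^\top Q^{-1}z_0$ has mean $1$ and variance $O(1/m)$. By Chebyshev's inequality, $\mathbb E_{\pi_0}w(u)\ge c$ for a constant $c=c(\theta')>0$. Therefore

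$$\pi_0\ge c\,\pi.\tag{16}$$

*The transformation.* For each $v$ in a grid of mesh $m^{-2}$ in $\mathcal I$, put

$$K_v=\sqrt{\frac{va}{\delta a_0}}\,Q^{-1/2},\qquad\tilde X_v=K_vX_0+(I-K_v^2)^{1/2}G.$$

This is well defined because $a/a_0\to0$. Run the estimator on $\sqrt{1-\delta}\,Y+\sqrt\delta\,\tilde X_v$, and call its output $\hat y_v$.

In the planted case, $Q^{-1/2}z_0=u^{-1/2}z$. Given $(Y,z_0,S)$, the matrix $\tilde X_v$ is therefore $\sqrt{v/u}\,\delta^{-1/2}zS^\top$ plus standard Gaussian noise. For the grid point nearest to $u$, its conditional law is within total variation $O(|S|/m^2)=o(1)$ of that of $\tilde X$. By (16), some $\hat y_v$ satisfies $|\langle\hat y_v,y\rangle|\ge\eta$ with probability at least $c\eta-o(1)$.

*The test.* Contract the second copy $X_1$ along its second mode with each $\hat y_v$. Answer "planted" if one of these $p\times m$ matrices has operator norm above $2(\sqrt p+\sqrt m)$.

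The noise of $X_1$ is independent of all the $\hat y_v$. Under the null, a union bound over the $O(m^2)$ grid points shows that the test answers "planted" with probability $o(1)$. In the planted case, a successful $\hat y_v$ gives a signal of norm at least $\eta\sqrt{a_0}\,N^{1/4}\gg\sqrt m$. The test thus runs in polynomial time and has advantage at least $c\eta-o(1)$ for infinitely many $m$, contradicting Conjecture 1. ∎
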